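# NONDEGENERATE MULTIPLIERS WITHOUT CONTROLLABILITY FOR TAME SOLUTIONS OF STATE-CONSTRAINED BOLZA PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an endpoint of a Bolza problem is fixed on the boundary of the state constraint, every admissible arc satisfies the maximum principle. The known remedies assume some form of controllability at that endpoint. We obtain nondegenerate multipliers with no such assumption, by allowing the costate to be unbounded there. The dynamics and the finitely many inequality constraints are $C^2$, with positively independent active gradients. Either the linearization along the minimizer is tame near the endpoint, as it is for analytic data and a piecewise analytic control, or the system is linear, autonomous and polyhedral. The state constraints may have any orders. The normal multipliers we obtain satisfy the maximum condition, and so do the singular ones for control-affine systems with convex control sets. If the linearization is tame throughout, the time interval splits into finitely many pieces, each carrying a nowhere vanishing multiplier. Examples show that the smoothness and tameness assumptions cannot simply be omitted. One of them shows that pointwise nontriviality fails under the general hypotheses of Loewen and Rockafellar, who raised the question. The main tool is a theorem of the alternative over an ordered skew field of differential operators.

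**Key words.** Optimal control, Bolza problem, state constraints, maximum principle, degeneracy, pointwise nontriviality, differential inequalities.

**AMS subject classifications.** 49K15, 49J52, 34A40

## 1. Overview.

We study the problem of choosing an arc $x\colon[a,b]\to\mathbb R^n$ and a measurable control $u$ so as to

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize}\quad l_0(x(a))+l_1(x(b))+\int_a^b L(t,x(t),u(t))\,dt\\
&\text{subject to}\quad \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e.},\\
&\qquad\qquad\quad\ g_i(t,x(t))\le 0\ \ \forall t,\ \forall i,\qquad x(a)\in C_0,\quad x(b)\in C_1 .
\end{aligned}
$$

Without state constraints, the cost multiplier $\lambda$ and the costate $p$ satisfy $\lambda+|p(t)|>0$ at every time. Loewen and Rockafellar [13] end their paper by pointing out the difficulty of finding a comparable statement under state constraints, particularly when a constraint is active at an endpoint.

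The difficulty is serious. If $x(a)$ is fixed on the boundary, take $\lambda=0$ and let $p$ jump to zero at time $a$. This choice satisfies the usual maximum principle along every admissible arc.

This degeneracy was studied by Dubovitskii and Dubovitskii [7], Ferreira and Vinter [8], and Arutyunov and Aseev [2]; the book [1] gives the history. Later work treats measurable time dependence [16], time dependence of bounded variation [15], other inward pointing conditions [10], constraints of higher order [12], and sweeping processes [5]. All the nondegeneracy theorems known to us impose a qualification linking the dynamics to the constraint. Some such hypothesis is unavoidable if $p$ is to have bounded variation on $[a,b]$ (Example 2.1).

We require only that $p$ have locally bounded variation away from the offending endpoints. For $C^2$ data with a tame linearization, the qualification can then be dropped (Theorem 1.4), and a pointwise nontriviality statement follows (Theorem 1.5). Section 2 marks the limits of these results. Section 3 gives conditional results for arbitrary measurable optimal controls. Section 4 develops the algebraic alternative that removes the condition, and Section 5 completes the proofs.

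**1.1. Hypotheses.** A process $(\bar x,\bar u)$ is given, with $\bar u(t)\in U$ for all $t$. It is optimal among admissible processes whose arcs are uniformly close to $\bar x$. The following hypotheses are in force unless we say otherwise.

(H1) *The function $f$ is measurable in $t$ and $C^2$ in $(x,u)$, and it is bounded on bounded sets together with these derivatives. The function $L$ is measurable in $t$; on bounded sets it is bounded, and Lipschitz in $(x,u)$ uniformly in $t$. The costs $l_0,l_1$ are locally Lipschitz, and $C_0,C_1$ are closed.*

(H2) *The set $U=\{u: c_j(u)\le0\ \forall j\}$ is compact. The functions $g_i$ and $c_j$ are finite in number and of class $C^2$.*

The *linearization* is the following list of functions of $t$, evaluated along $(\bar x,\bar u)$:

$$
A=f_x,\quad B=f_u,\quad \bar g_i=g_i,\quad \gamma_i=\nabla_xg_i,\quad \bar c_j=c_j,\quad \kappa_j=\nabla c_j .
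$$

A constraint is *active* at $t$ when its value there is zero.

(H3) *For each $t$, the active vectors $\gamma_i(t)$ are positively independent, and so are the active vectors $\kappa_j(t)$.*

Hypothesis (H3) does not involve $f$. Its first half makes the convex cone $\Gamma(t)$ generated by the active $\gamma_i(t)$ pointed, and corresponds to (CQ) in [13]. By its second half, $N_U(\bar u(t))$ is the convex cone generated by the active $\kappa_j(t)$. Normal cones and subgradients are the limiting ones.

**1.2. Multipliers.** Let $J$ be an interval that is relatively open in $[a,b]$. A *multiplier on $J$* consists of a number $\lambda\ge0$, a function $p$ of locally bounded variation on $J$, and locally finite measures $\mu_i\ge0$ on $J$, carried by $\{\bar g_i=0\}$, such that

(a) $dp=(\lambda\zeta-A^Tp)\,dt+\sum_i\gamma_i\,d\mu_i$ for some measurable $\zeta(t)\in\operatorname{co}\partial_xL(t,\bar x(t),\bar u(t))$;

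(b) $B(t)^Tp(t)\in\lambda\,\partial_uL(t,\bar x(t),\bar u(t))+N_U(\bar u(t))$ a.e.;

(c) $p(a^-)\in\lambda\partial l_0(\bar x(a))+N_{C_0}(\bar x(a))$ if $a\in J$, and $-p(b^+)\in\lambda\partial l_1(\bar x(b))+N_{C_1}(\bar x(b))$ if $b\in J$.

Here $p(a^-)$ is the value before any jump at $a$, and $p(b^+)$ is the value after any jump at $b$. Condition (b) follows from the maximum condition

(M) $\bar u(t)$ maximizes $\langle p(t),f(t,\bar x(t),\cdot)\rangle-\lambda L(t,\bar x(t),\cdot)$ over $U$, a.e.

A multiplier is *normal* if $\lambda>0$ and *singular* otherwise. It *vanishes nowhere* if $\lambda+|p(t^-)|>0$ and $\lambda+|p(t^+)|>0$ for every $t$ strictly between the ends of $J$.

Call $a$ *critical* if $-\nu\in N_{C_0}(\bar x(a))$ for some nonzero $\nu\in\Gamma(a)$. Define criticality of $b$ in the same way, using $C_1$. These are the endpoints at which the degenerate jump is available. Let $J_0$ be $[a,b]$ with its critical endpoints removed.

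On an interval $J\subseteq J_0$, every nonzero multiplier is nondegenerate:

$$
\lambda=0\ \text{ and }\ p=0\text{ a.e.}\quad\Longrightarrow\quad(\lambda,p,\mu)=0. \tag{1.1}
$$

Indeed, (a) and (H3) give $\mu=0$ between the ends of $J$. By (c) and (H3), an atom at an end belonging to $J$ would make that end critical.

**1.3. Tameness.** The linearization is *tame* on an interval if its entries are definable there in one o-minimal expansion of the real field [6]. This holds when $f,g_i,c_j$ are real analytic and $\bar u$ is piecewise analytic, with finitely many pieces, each analytic up to its ends. We use only two facts. A definable function of one variable has constant sign and is $C^1$ on each of finitely many intervals covering all but finitely many points of its domain. Its derivative is again definable. The costs and the endpoint sets need not be tame.

**1.4. THEOREM.** *Assume* (H1)–(H3) *and one of the following:*

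(T) *the linearization is tame near each critical endpoint;*

(A) *the functions $f,g_i,c_j$ are affine and independent of $t$.*

*Then there is a multiplier on $J_0$ of one of two kinds.*

[Normal]: *$\lambda=1$, and* (M) *holds.*

[Singular]: *$\lambda=0$, and $p$ is nonzero throughout some subinterval. If $f$ is affine in $u$ and $U$ is convex, then* (M) *holds as well.*

Thus the absence of nonzero singular multipliers on $J_0$ implies the normal maximum principle there. The corresponding test on $[a,b]$ can never succeed when an endpoint is critical. Under (A), no regularity of $\bar u$ is assumed.

**1.5. THEOREM.** *Assume* (H1)–(H3).

(i) *Suppose the linearization is tame on $[a,b]$. Then there is a finite set $Z\subset(a,b)$ such that each component of $J_0\setminus Z$ carries a nowhere vanishing multiplier. At each $z\in Z$, either the multiplier on the left is singular with $-p(z^-)\in\Gamma(z)$, or the one on the right is singular with $p(z^+)\in\Gamma(z)$.*

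(ii) *Suppose the linearization is $C^\infty$ on a dense open set. Then there are disjoint open intervals with dense union, each carrying a nowhere vanishing multiplier.*

*In both cases the normal multipliers satisfy* (M). *So do the singular ones if $f$ is affine in $u$ and $U$ is convex.*

The junction condition in (i) says that we change multipliers only where a singular one can be continued by zero.

**1.6. Free End Times.** Suppose $f$ is $C^2$ and $L$ is locally Lipschitz in all variables. Let $a,b$ vary, with endpoint costs and constraints depending on $(a,x(a))$ and $(b,x(b))$. As in [13], make time a state variable, with a new control in $[1/2,3/2]$ as its derivative. The transformed problem has the form (P), and the theorems apply whenever it satisfies their hypotheses.

Write its costate as $(-h,p)$. Conditions (a) and (b) then include

$$
h=\langle p,f\rangle-\lambda L\ \text{ a.e.},\qquad
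dh=(\langle p,f_t\rangle-\lambda\zeta_0)\,dt-\sum_i\partial_tg_i\,d\mu_i ,
$$

where $(\zeta_0,\zeta)\in\operatorname{co}\partial_{t,x}L$. For autonomous data, $h$ is constant on the domain of the multiplier even when $p$ is unbounded.

## 2. Model Problems.

In these examples $[a,b]=[0,1]$ and $x(1)$ is free. Unless stated otherwise, $x(0)=0$.

**2.1. An Unbounded Costate.** The following classical example goes back to the Dubovitskiis (see [1, 2]). Minimize $x_2(1)$ subject to

$$\dot x_1=tu,\qquad \dot x_2=u,\qquad |u|\le1,\qquad x_1\ge0 .$$

Since $x_2(1)=x_1(1)+\int_0^1t^{-2}x_1\,dt$, the minimizer is $\bar u=0$. Its multipliers on $(0,1]$ are

$$p=\lambda(1/t,-1),\qquad \mu=\lambda(t^{-2}dt+\delta_1).$$

Every multiplier of bounded variation on $[0,1]$ is therefore degenerate.

The conditions of Theorem 1.4 single out the minimizer. Along any admissible arc they give $p_2=-\lambda$, $p_1(t^-)=\mu[t,1]$, and $u=\operatorname{sgn}(tp_1-\lambda)$ where this sign is nonzero. Suppose $\{x_1>0\}$ has a component $V$. Then $p_1$ is a constant $c\ge0$ on $V$.

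If $\lambda>0$, the arc can leave the boundary only if $c>0$ and $u=1$ throughout $V$. Then $1\in V$, so $c=0$, a contradiction. If $\lambda=0$ and $\mu\neq0$, then $u=1$ up to the last point of $\operatorname{supp}\mu$, so the constraint is inactive at that point. This is again a contradiction.

**2.2. Failure for $C^1$ Constraints.** Let $\psi(w)=|w|(\log(1/|w|))^{-1/2}$, with $\psi(0)=0$. This function is convex and $C^1$ on $(-1,1)$. Minimize $\int_0^1x_1\,dt$ subject to

$$\dot x_1=x_2+u_1,\quad \dot x_2=u_2,\quad x_1\le0,\quad |u_2|\le\tfrac12,\quad\psi(u_2)\le u_1\le1 .$$

For $k>0$ we have $\frac k2\psi(w)\ge|w|-e^{-k^2/4}$. Hence $W=kx_1+x_2$ satisfies

$$\dot W\ge kW+\tfrac k2u_1-e^{-k^2/4}.$$

Since $W(1)\le1$, this gives $\frac k2\int u_1\le1+e^{k-k^2/4}$. Letting $k\to\infty$ shows that only the zero process is admissible.

On any open interval, (b) gives $p_2=0$. Condition (a) reads $\dot p_2=-p_1$ and $dp_1=\lambda\,dt+d\mu$, so $p_1$, $\lambda$ and $\mu$ vanish too. Thus *no open interval carries a nonzero multiplier.*

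In the formulation of [13], the integrand is $x_1$ plus the indicator of $\{\dot x-(x_2,0)\in U\}$. It is autonomous and jointly convex, and all the hypotheses of [13, Theorem 3.1] hold. The adjoint inclusions there reduce to (a) and (b), with $h=0$. That theorem therefore admits no pointwise nontriviality condition, even on subintervals.

**2.3. Failure for a Measurable Linearization.** Choose decreasing dense open sets $O_k\subset(0,1)$, $k\ge1$, of measure at most $e^{-k^2}$. Put $\delta=1$ off $O_1$ and $\delta=1/(k+1)$ on $O_k\setminus O_{k+1}$. Minimize $\int_0^1x_1\,dt$ subject to

$$\dot x_1=x_2+\delta(t)(u_1+u_2)+|u|^2,\quad\dot x_2=u_1-u_2,\quad x_1\le0,\quad u\in[0,1]^2 .$$

Now $W=kx_1+x_2$ obeys $\dot W\ge kW+k|u|^2-\mathbf 1_{O_k}$. Hence $k\int|u|^2\le2$ for all $k$, and again only the zero process is admissible.

Condition (b) gives $|p_2|\le\delta|p_1|$ a.e. Since $p_2$ is continuous and $\delta$ has essential infimum zero on every interval, $p_2=0$. As before, no open interval carries a nonzero multiplier, although (H1)–(H3) hold.

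We do not know whether (T) can be dropped when $f,g_i,c_j$ are analytic in all variables.

**2.4. Failure of (M) in the Singular Case.** Minimize $-x_3(1)$ subject to

$$\dot x_1=x_2+u_1^2,\quad\dot x_2=x_3-2u_1u_2,\quad\dot x_3=u_2^2,\quad x_1\le0,\quad|u|\le1 .$$

The function $W=k^2x_1+kx_2+x_3$ satisfies $\dot W\ge kW+(ku_1-u_2)^2$. For each $\tau<1$ it follows that $ku_1-u_2\to0$ in $L^2(0,\tau)$ as $k\to\infty$. So $u=0$ is the only admissible control, and (T) holds.

Suppose a multiplier on $(0,1]$ satisfies (M), and put $Q=-p_3$. Then $Q(1)=-\lambda$, $Q\ge0$, and $\dot Q^2\le Q\ddot Q$ a.e. In particular $\lambda=0$. Moreover $\log Q$ is convex wherever $Q>0$, so $Q$ cannot pass from a positive value to zero. Hence $Q\equiv0$ and the multiplier is zero.

**2.5. Junctions and Transversality.** The set $Z$ in Theorem 1.5 cannot always be empty. Minimize $\int_0^{1/2}u\,dt$ subject to $\dot x=u^2$, $|u|\le1$ and $x\le(t-\frac12)^2$. The zero process is optimal. Each of its multipliers on $[0,1]$ has $\lambda=0$ and $p=0$ on $(\frac12,1]$.

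Nor can transversality be retained at a critical endpoint. Minimize $x_2(0)$ subject to

$$\dot x_1=x_2^2+tu,\quad\dot x_2=0,\quad|u|\le1,\quad x_1\le0,$$

with $x_1(0)=0$ and $x_2(0)$ free. Admissibility forces $x_2=0$. Along the zero process every multiplier on $(0,1]$ has $p=0$, whereas transversality at $0$ would require $p_2=\lambda$.

## 3. Problems with Measurable Optimal Controls.

This section uses only (H1)–(H3). Reversing time, and replacing $p(t)$ by $-p(-t)$, preserves the notion of a multiplier. Each definition and statement about left ends therefore has a mirror image for right ends.

**3.1. Entering Variations.** For a bounded measurable $v$ on $[s,e]$, define

$$\dot\xi=A\xi+Bv,\qquad\xi(s)=0,\qquad y_i=\langle\gamma_i,\xi\rangle .$$

Let $x^\varepsilon$ be the trajectory of $\bar u+\varepsilon v$ starting at $\bar x(s)$. We call $v$ an *entering variation on $(s,e]$* if

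(E1) for all small $\varepsilon\ge0$, the pair $(x^\varepsilon,\bar u+\varepsilon v)$ satisfies the state and control constraints on $[s,e]$;

(E2) $y_i(t)<0$ whenever $t\in(s,e]$ and $\bar g_i(t)=0$.

The mirror notion is a *leaving variation*. Testing the adjoint equation against an inward variation is a standard device in normality proofs (see [10]). The point here is that $y_i$ may vanish to infinite order at $s$.

**3.2. LEMMA.** *Let $v$ be entering on $(s,e]$. There is a constant $C$ such that, whenever $s\le r<e$ and $(\lambda,p,\mu)$ satisfies* (a) *and* (b) *on $[r,e]$,*

$$
\sum_i\int_{[r,e]}|y_i|\,d\mu_i\le\langle p(r^-),\xi(r)\rangle-\langle p(e^+),\xi(e)\rangle+C\lambda. \tag{3.1}
$$

*The same holds with $[r,e)$ and $p(e^-)$. Consequently, if $r=s$, $\lambda=0$, and one of $p(e^\pm)$ is zero, then $p=0$ on $(s,e)$.*

*Proof.* By (E1), $\langle\kappa_j,v\rangle\le0$ a.e. where $c_j$ is active. Thus (b) bounds $\langle p,Bv\rangle$ above by a constant times $\lambda$. Integrate

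$$d\langle p,\xi\rangle=(\lambda\langle\zeta,\xi\rangle+\langle p,Bv\rangle)\,dt+\sum_iy_i\,d\mu_i$$

and use (E2) to obtain (3.1). In the last assertion, (3.1) gives $\mu=0$ on $(s,e]$ or on $(s,e)$, respectively. In either case $p$ solves a homogeneous linear equation on $(s,e)$ with $p(e^-)=0$. ∎

**3.3. THEOREM.** *Let $J\subseteq J_0$ be a relatively open interval with ends $\alpha<\beta$. If $\alpha\notin J$, assume there is an entering variation on some $(\alpha,e]$. If $\beta\notin J$, assume there is a leaving variation on some $[e',\beta)$. Then $J$ carries a nonzero multiplier satisfying* (M). *When $\alpha\notin J$, each $y_i$ is $\mu_i$-integrable near $\alpha$.*

*Proof.* We use the classical maximum principle in this form: under (H1) and (H2), a local minimizer of (P) has a nonzero triple $(\lambda,p,\mu)$ on the closed interval satisfying (a), (c) and (M). This is [17, Theorem 9.3.1], applied to the constraint $\max_i g_i\le0$.

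Suppose first that neither end belongs to $J$. Shorten the variations so that $e<e'$, and put $K=[e,e']$. Take $r\in(\alpha,e)$ and $r'\in(e',\beta)$.

Consider the problem on $[r,r']$ with two additional constant states $\varepsilon,\varepsilon'$. At the left end impose

$$x(r)=x^\varepsilon(r),\qquad0\le\varepsilon\le\varepsilon_0,$$

with endpoint cost $C'\varepsilon$. Here $\varepsilon_0$ is small, and $C'$ is chosen independently of $r$ so that $C'\varepsilon$ bounds the extra cost of $(x^\varepsilon,\bar u+\varepsilon v)$ on $[\alpha,r]$. Treat the right end in the same way, using $\varepsilon'$.

By (E1), each nearby admissible process for this problem extends to one for (P) that agrees with $(\bar x,\bar u)$ outside $(\alpha,\beta)$. Hence $(\bar x,\bar u)$, with $\varepsilon=\varepsilon'=0$, is a local minimizer. Apply the classical principle. The costates of $\varepsilon$ and $\varepsilon'$ vanish, because each is constant and its state is free at one end. The curve $\varepsilon\mapsto x^\varepsilon(r)$ is $C^1$ with initial tangent $\xi(r)$, so transversality gives

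$$\langle p(r^-),\xi(r)\rangle\le C'\lambda .$$

Put $\Lambda=\lambda+\int_K|p|\,dt+\sum_i\mu_i(K)$. By (a) and Gronwall's lemma, the one-sided limits of $p$ on $K$ are bounded by a constant times $\Lambda$. Hence (3.1) yields

$$
\sum_i\int_{[r,e]}|y_i|\,d\mu_i\le C''\Lambda, \tag{3.2}
$$

with $C''$ independent of $r,r'$. The mirror estimate holds on $[e',r']$. If $\Lambda=0$, these estimates and (E2) make the whole triple zero. We may therefore normalize to $\Lambda=1$.

Now let $r\downarrow\alpha$ and $r'\uparrow\beta$. On a compact subset of $(\alpha,e]$, the function $|y_i|$ has a positive lower bound where $g_i$ is active. So the measures are uniformly bounded on compact subsets of $J$. By (a), so are the costates and their variations.

Along a subsequence, $\lambda$ converges, the measures converge vaguely, the costates converge a.e., and the functions $\zeta$ converge weak\* in $L^\infty$. Conditions (a) and (M) and the support conditions pass to the limit, and (M) gives (b). The mass of a compact set is upper semicontinuous under vague convergence, so the limit has $\Lambda\ge1$. The integrability assertion follows from (3.2).

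If $\alpha\in J$, then $\alpha=a$. In that case take $r=e=a$ throughout and keep the original left endpoint data. The values $p(a^-)$ are bounded, so (c) passes to the limit. The case $\beta\in J$ is symmetric. ∎

Entering variations can be recognized from the linearization. Consider the inequalities

$$
\bar g_i(t)+y_i(t)\le-\int_s^t|v|^2\quad\text{on }[s,e],\ \forall i, \tag{3.3}
$$

$$
\bar c_j+\langle\kappa_j,v\rangle\le-|v|^2\quad\text{a.e. on }[s,e],\ \forall j. \tag{3.4}
$$

**3.4. LEMMA.** *Inequality* (3.3) *implies the state part of* (E1), *and* (3.4) *implies the control part. Suppose that for every $s\in(\alpha,e)$ some $v_s$ on $[s,e]$ satisfies* (3.3), (3.4) *and* (E2). *Then there is an entering variation on $(\alpha,e]$.*

*Proof.* Taylor's formula, Gronwall's lemma and the Cauchy–Schwarz inequality give, for small $\varepsilon$,

$$g_i(t,x^\varepsilon(t))\le\bar g_i(t)+\varepsilon y_i(t)+C\varepsilon^2\int_s^t|v|^2 .$$

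Since $\bar g_i\le0$, (3.3) bounds the right side by $(C\varepsilon^2-\varepsilon)\int_s^t|v|^2$. Likewise (3.4) gives $c_j(\bar u+\varepsilon v)\le(C\varepsilon^2-\varepsilon)|v|^2$. This proves the first assertion.

Both inequalities are convex in $v$ and hold for $v=0$. We may therefore scale each $v_s$ so that $|v_s|\le1$, and extend it by zero to $[\alpha,e]$. For a sequence $s_k\downarrow\alpha$, the function $\sum_{k\ge1}2^{-k}v_{s_k}$ satisfies (3.3) and (3.4) on $[\alpha,e]$. At an active time $t>\alpha$, every term contributes a nonpositive amount to $y_i(t)$, and those with $s_k<t$ contribute a negative amount. Thus (E2) holds. ∎

**3.5. COROLLARY.** *Suppose $a$ is critical and $b$ is not, and let $i$ range over the state constraints active at $a$. Under either condition below, $(a,b]$ carries a nonzero multiplier satisfying* (M).

(i) *The function $f$ is affine in $u$, the set $U$ is convex, and some control $\tilde u$ with values in $U$ satisfies*
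$$\partial_tg_i+\langle\gamma_i,f(t,\bar x,\tilde u)\rangle\le-\eta<0\quad\text{a.e. near }a .$$
*In this case the multiplier can be chosen with $\int(t-a)\,d\mu_i<\infty$.*

(ii) *The functions $f,g_i$ are $C^\infty$, and the successive time derivatives $g_i^k$ of $g_i$ along the system are independent of $u$ for $k<r_i$, where $r_i\ge1$. For some $e>a$ and some bounded measurable $w$, all the functions*
$$\langle\nabla_ug_i^{r_i}(t,\bar x,\bar u),w\rangle,\qquad\bar c_j+\langle\kappa_j,w\rangle$$
*have negative essential suprema on each $[s,e]$ with $a<s<e$.*

Part (i) allows corners together with measurable time dependence. Part (ii) allows the inward margin to disappear at $a$ at any rate.

*Proof.* Choose $e$ so close to $a$ that the other state constraints are inactive on $[a,e]$. They satisfy (3.3) once $v$ is scaled down.

In (i), take $v=\tilde u-\bar u$. Then $\frac d{dt}(\bar g_i+y_i)\le-\eta+O(t-a)$, so $\bar g_i+y_i\le-\eta(t-a)/2$ near $a$. A small multiple of $v$ satisfies (3.3) and (E2), and the control constraint holds by convexity. Apply Theorem 3.3.

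In (ii), fix $s>a$ and take $v=\theta w$, where $\theta=(t-s)^Ne^{kt}$ and $N\ge\max r_i$. Then $|\xi|\le C\theta/k$. The derivatives of $y_i$ of order below $r_i$ vanish at $s$. For large $k$ and some $\eta>0$,

$$y_i^{(r_i)}=\langle\nabla_xg_i^{r_i},\xi\rangle+\langle\nabla_ug_i^{r_i},v\rangle\le-\eta\theta .$$

Hence $y_i\le-c(t-s)^{N+r_i}$ with $c>0$, while $\int_s^t|v|^2\le C(t-s)^{2N+1}$. So $\sigma v$ satisfies (3.3) for small $\sigma>0$. It also satisfies (3.4), because

$$\bar c_j+\langle\kappa_j,\sigma v\rangle\le\sigma\theta(\bar c_j+\langle\kappa_j,w\rangle)\quad\text{when }\sigma\theta\le1 .$$

Apply Lemma 3.4 and Theorem 3.3. ∎

**3.6. A Corner Example.** Unbounded costates are needed even in (i). We adapt the zigzag used by Bettiol, Bressan and Vinter [4] in their counterexample to distance estimates.

Let the state constraint be $x_1,x_2\ge0$. Let $\bar x$ interpolate linearly the values $\bar x(2^{-k})=(2^{-k},0)$ for even $k\ge0$ and $(0,2^{-k})$ for odd $k$. Fix $1<\omega<2$. On $I_k=(2^{-k-1},2^{-k})$ set

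$$
\begin{array}{llll}
k\text{ even:}&\dot{\bar x}=(2,-1),&B=(-\omega,1),&p=\omega^k(1,\omega),\\
k\text{ odd:}&\dot{\bar x}=(-1,2),&B=(1,-\omega),&p=\omega^k(\omega,1).
\end{array}
$$

Minimize $-x_1(1)-\omega x_2(1)$ subject to $\dot x=\dot{\bar x}+Bu$, $|u|\le2$ and $x(0)=0$. Condition (i) holds with any constant $\tilde u\in(1,2/\omega)$.

Each $p_i$ is nonincreasing and jumps only where $\bar x_i=0$. Since $\langle p,B\rangle=0$, the function $\langle p,x-\bar x\rangle$ is nonincreasing along each admissible arc. It tends to zero at $0$ because $\omega<2$. Thus $\bar x$ is optimal.

The costate of any multiplier is constant and orthogonal to $B$ on each $I_k$, and its inactive component is continuous at $2^{-k}$. It therefore equals $\lambda p$. Every nonzero multiplier on $(0,1]$ has size comparable to $t^{-\log_2\omega}$. In particular, the weight $t-a$ in (i) cannot be replaced by a smaller power of $t-a$.

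## 4. Linear Differential Inequalities.

We now show that a sufficiently regular linearization supplies either entering variations or a singular multiplier. The idea is to treat differentiation as an infinitely large positive number.

For constant coefficients this is the ordering of rational functions used in [11]. Rings of differential operators are familiar in linear systems theory [9], and theorems of the alternative over ordered skew fields appear in [3]. We include the short proof of the version we need.

Let $\mathcal H$ be an ordered field with a derivation. Let $\mathcal D=\mathcal H[\partial]$ be the ring of operators $\sum_kh_k\partial^k$, with $\partial h=h\partial+h'$. It admits division with remainder on both sides. By Ore's theorem [14], it has a skew field of fractions $\mathbb K$. Any finitely many elements of $\mathbb K$ have a common right denominator in $\mathcal D$, and also a common left denominator.

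The leading coefficient is multiplicative on $\mathcal D$. It extends multiplicatively to the nonzero elements of $\mathbb K$ by

$$\operatorname{lc}(PQ^{-1})=\operatorname{lc}P/\operatorname{lc}Q .$$

This is well defined because $PQ^{-1}=R^{-1}S$ means $RP=SQ$. Call an element positive when its leading coefficient is positive. Products of positive elements are positive. So are sums, as one sees by using a common positive denominator. Thus $\mathbb K$ is an ordered skew field.

**4.1. LEMMA.** *Let $E,G$ be matrices over $\mathbb K$ with the same number of columns. Either some column $z$ satisfies $Ez=0$ and $Gz<0$ componentwise, or there are rows $\pi,m$ with*

$$
\pi E+mG=0,\qquad m\ge0,\qquad m\ne0. \tag{4.1}
$$

*Proof.* The solutions of $Ez=0$ form a right vector space. The rows annihilating this space are the left combinations of the rows of $E$. By choosing a basis, we reduce to the case in which $E$ is absent.

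If $G$ has no rows, the first alternative holds. If it has rows but no columns, the second holds. Proceed by induction on the number of columns. Multiply the rows on the left by positive elements so that their last entries are $0$, $1$ or $-1$. Keep the rows ending in $0$, adjoin every sum of a row ending in $1$ and a row ending in $-1$, and delete the last column.

A relation (4.1) for the reduced matrix gives one for $G$. A solution of the reduced inequalities makes every lower bound for the last unknown smaller than every upper bound. We can then choose that unknown between them. ∎

**Certificates.** Let $I$ be an open interval, and consider differential operators with $C^1$ coefficients on $I$. An operator is *positive on $I$* if its leading coefficient is positive at every point. It is *backward positive* if this holds when it is written in powers of $-\partial$.

A *primal certificate on $I$* is defined when the linearization is continuous on $I$ and each constraint is either always or never active there. It is a pair of columns $P,Q$ of operators such that

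$$
(\partial-A)P=BQ, \tag{4.2}
$$

and $-\gamma_i^TP$ and $-\kappa_j^TQ$ are positive on $I$ for all active constraints.

A *dual certificate on $I$* consists of a column $\Pi$ of operators and backward positive operators $M_i,M_j'$ such that

$$
(\partial+A^T)\Pi=\sum_i\gamma_iM_i,\qquad B^T\Pi=\sum_j\kappa_jM_j'. \tag{4.3}
$$

The sums run over some constraints that are active a.e. on $I$. We also require some entry of $\Pi$ or of $-\Pi$ to be backward positive.

Both kinds of certificate restrict to subintervals.

**4.2. LEMMA.** (i) *If the linearization is tame on one side of $t_0$, then some interval adjoining $t_0$ on that side has a certificate.*

(ii) *If the linearization is $C^\infty$ on an open interval $O$, then some subinterval of $O$ has a certificate.*

*Proof.* In (i), let $\mathcal F$ be the family of open intervals adjoining $t_0$ on the given side. The germs of definable functions along $\mathcal F$ form an ordered field $\mathcal H$ with a derivation, by the facts recalled in 1.3.

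In (ii), let $\mathcal F$ be a maximal filter of nonempty open subsets of $O$. Let $\mathcal H$ consist of the $C^\infty$ functions defined on members of $\mathcal F$, two being identified when they agree on a member. For such a function $h$, the sets

$$\{h>0\},\qquad\{h<0\},\qquad\operatorname{int}\{h=0\}$$

are open and disjoint, and their union is dense in the domain of $h$. One of them therefore meets every member of $\mathcal F$, and it belongs to $\mathcal F$ by maximality. So $\mathcal H$ is again an ordered field with a derivation.

In either case, call a constraint active if its value is zero in $\mathcal H$. Apply Lemma 4.1 with $E=(\partial-A,\,-B)$, and with $G$ having the rows $(\gamma_i^T,0)$ and $(0,\kappa_j^T)$ of the active constraints.

In the first alternative, multiply $z$ on the right by a common positive denominator. This gives columns $P,Q$ over $\mathcal D$ that satisfy (4.2) and have the required signs.

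In the second alternative, multiply $(\pi,m)$ on the left by a common positive denominator. Then transpose (4.1) and take formal adjoints. This operation reverses products, fixes $\mathcal H$, and sends $\partial$ to $-\partial$. It yields (4.3), with $\Pi$ the adjoint of $\pi$ and $M_i,M'_j$ the adjoints of the nonzero entries of $m$. The latter have positive leading coefficients in powers of $-\partial$.

If $\Pi$ were zero, the highest power of $-\partial$ in a nonempty sum in (4.3) would contradict (H3). Hence some entry of $\Pi$ is nonzero, and it or its negative has the required sign.

Only finitely many coefficients, identities and signs are involved. They all hold as statements about $C^1$ functions on one member of $\mathcal F$. Take $I$ to be a component of that member. ∎

**4.3. PROPOSITION.** *Let $I=(\alpha,\beta)$.*

(i) *A primal certificate on $I$ yields an entering variation on $(s,e]$ whenever $\alpha\le s<e<\beta$.*

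(ii) *A dual certificate on $I$ yields a singular multiplier on $(\alpha,b]$ whose costate is continuous, nonzero throughout $I$, and zero on $[\beta,b]$.*

*Proof.* Let $d$ bound the orders of the operators in the certificate, and put $N=2d+2$. We use the following observation, with $D=\partial$ or $D=-\partial$. Let $R=\sum_{k\le q}r_kD^k$, with $r_q>0$ and $q\le d$. Suppose

$$D^{k+1}\theta\ge\rho\,D^k\theta\ge0\quad(0\le k\le d),\qquad\rho\ge1+2\sum_{k<q}|r_k|/r_q .$$

Then the leading term dominates the others, and

$$
R\theta\ge\tfrac12r_qD^q\theta\ge\tfrac12r_q\theta. \tag{4.4}
$$

(i) First let $s>\alpha$. Take $\theta=(t-s)^Ne^{\rho t}$ with a large constant $\rho$. The inequalities $\theta^{(k+1)}\ge\rho\theta^{(k)}\ge0$ hold on $[s,e]$. Set $v=Q\theta$. By (4.2), the corresponding state variation is $\xi=P\theta$.

For the active constraints, (4.4) gives

$$y_i\le-c\theta,\qquad\langle\kappa_j,v\rangle\le-c\theta$$

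on $[s,e]$, with $c>0$. Moreover,

$$|v(t)|^2+\int_s^t|v|^2\le C(t-s)^{2(N-d)}\le C'\theta(t).$$

The values of the inactive constraints are bounded away from zero on $[s,e]$. So a small positive multiple of $v$ satisfies (3.3), (3.4) and (E2). Lemma 3.4 shows that it is entering, and also covers the case $s=\alpha$.

(ii) Fix $e\in I$ and put $D=-\partial$. The lower bound on $\rho$ needed for (4.4) is continuous on $(\alpha,e]$, but it may be unbounded. We dominate it, for all the backward positive operators in the certificate, by a function

$$\rho(t)=\rho_0+\sum_{k\ge1}\rho_k(\tau_k-t)_+^N,\qquad e>\tau_1>\tau_2>\cdots\downarrow\alpha .$$

To do so, choose $\rho_0>0$ to suffice on $[\tau_2,e]$, and $\rho_k>0$ to suffice on $[\tau_{k+2},\tau_{k+1}]$. The sum is locally finite, and $D^k\rho\ge0$ for $k<N$.

Solve

$$D\theta=\rho\theta+(e-t)^N,\qquad\theta(e)=0$$

on $(\alpha,e]$, and extend $\theta$ by zero to the right. This function is $C^N$ and is positive on $(\alpha,e)$. By induction and Leibniz's rule, $D^{k+1}\theta\ge\rho D^k\theta\ge0$ for $k<N$. Thus (4.4) applies.

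Set $p_e=\Pi\theta$ and $d\mu_{i,e}=M_i\theta\,dt$, with $\mu_{i,e}=0$ for constraints absent from (4.3). Then (4.3) and (4.4) give (a) and (b) with $\lambda=0$. Condition (c) holds at $b$ because $p_e$ vanishes there. One fixed entry of $p_e$ has a strict sign on $(\alpha,e)$, and this sign is independent of $e$.

Finally, take $e_k\uparrow\beta$ and add the corresponding multipliers with positive weights. Choose the weights so small that the costates converge uniformly and in variation, and the measures in total mass, on each compact subset of $(\alpha,b]$. The sum has the stated properties. ∎

In case (ii), Lemma 3.2 applied to the costates $p_e$ shows that no entering variation starts inside $I$. The two kinds of certificate thus exclude each other.

## 5. Proofs of the Main Results.

Every multiplier constructed below comes either from Theorem 3.3, and so satisfies (M), or from Proposition 4.3(ii), and so is singular. When $f$ is affine in $u$ and $U$ is convex, condition (b) with $\lambda=0$ implies (M). This accounts for all the assertions about (M).

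**Proof of Theorem 1.4.** We claim that if $a$ is critical, then either an entering variation starts at $a$, or some interval $(a,e)$ has a dual certificate. The mirror claim then holds at $b$.

The theorem follows from these claims. A dual certificate at either end gives a nonzero multiplier on $J_0$ by Proposition 4.3(ii). Otherwise Theorem 3.3 gives one. If this multiplier is singular, (1.1) shows that $p$ is nonzero at some point of continuity, and hence on a subinterval.

Under (T), the claim follows from Lemma 4.2(i) and Proposition 4.3(i).

Under (A), translate time so that $a=0$. Take $\mathcal H=\mathbb R$. Then $\mathbb K=\mathbb R(\sigma)$, ordered by sign as $\sigma\to+\infty$. A strictly proper rational function is the Laplace transform of an analytic function. Comparing their first nonzero coefficients shows that the former is positive in $\mathbb K$ exactly when the latter is positive on some $(0,e]$.

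Consider a control $u$ on $[0,\infty)$ of at most exponential growth, with trajectory $x$ starting at $\bar x(0)$. Let $S$ be the column of slacks $-g_i(x)$ and $-c_j(u)$. Its Laplace transform is

$$\hat S=\hat S_0-T\hat u ,$$

where $\hat S_0$ is rational and $T$ has the rows $\gamma_i^T(\sigma-A)^{-1}B$ and $\kappa_j^T$. Apply Lemma 4.1 to the inequalities

$$Tz-\hat S_0z_0<0,\qquad-z_0<0 .$$

Suppose they have a solution, and normalize it to $z_0=1$. The control rows say that $c_j(\sigma z(\sigma))<0$ for large $\sigma$. Since $U$ is bounded, $z$ is strictly proper. It is therefore the transform of an analytic control $\tilde u$ whose slacks are all positive on some $(0,e]$. By linearity, $\tilde u-\bar u$ is an entering variation.

Otherwise there are $m\ge0$ and $m_0\ge0$, not both zero, with $mT=0$ and $m\hat S_0=-m_0$. In particular $m\ne0$. Multiply by a negative power of $\sigma$ so that all these entries are strictly proper. Their inverse transforms $\check m_k,\check m_0$ are then each identically zero or positive on a common interval $(0,e]$, with $e<b$.

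Extend $\bar u$ to $[0,\infty)$ by a constant. Its slacks satisfy

$$\sum_k\int_0^e\check m_k(e-t)\,S_k(t)\,dt=-\check m_0(e)\le0 .$$

Thus every constraint with $m_k\ne0$ is active a.e. on $(0,e)$. Put $\pi=-\sum_im_i\gamma_i^T(\sigma-A)^{-1}$, the sum being over the state constraints. Then $mT=0$ becomes (4.1), with $E$ and $G$ formed from these active constraints as in Lemma 4.2. The proof of that lemma converts this relation into a dual certificate on $(0,e)$. ∎

**Proof of Theorem 1.5(i).** Apply Lemma 4.2(i) on both sides of every point of $[a,b]$, both to the problem and to its time reversal. By compactness, we obtain a finite partition of $[a,b]$ such that each of its open intervals has a certificate for each direction of time. Call these intervals *cells*.

We prove the conclusion with $J_0$ replaced by any relatively open interval $J\subseteq J_0$, with ends $\alpha<\beta$. Define the *size* of $J$ as the number of cells it meets plus the number of points of $\{a,b\}$ it contains. We argue by induction on size.

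Suppose first that $\alpha\notin J$ and that the first cell $I$ meeting $J$ has a dual certificate. Proposition 4.3(ii) gives a singular multiplier on $J$ that vanishes nowhere on $I\cap J$ and tends to zero at the right end of $I$. If $J$ meets no other cell, we are done. Otherwise place a junction at that end. The part of $J$ to its right has smaller size, so the induction hypothesis applies to it. The mirror argument works if $\beta\notin J$ and the last cell has a dual certificate for reversed time.

In the remaining case, Proposition 4.3(i) supplies the variations required by Theorem 3.3. Hence $J$ carries a nonzero multiplier. If it is normal, we are done. If it is singular, consider

$$\{t\in(\alpha,\beta):p(t^-)\ne0\text{ and }p(t^+)\ne0\}.$$

This set is open, and it is nonempty by (1.1). Let $(\alpha',\beta')$ be one of its components. Keep the multiplier on this component, including any end of it that lies in $J\cap\{a,b\}$.

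If $\beta'<\beta$, one of the two limits of $p$ at $\beta'$ is zero. The jump of $p$ there lies in $\Gamma(\beta')$, so in either case $-p(\beta'^-)\in\Gamma(\beta')$. This is the junction condition. It remains to check that $J\cap(\beta',b]$ has smaller size than $J$.

If $\alpha\in J$, this is clear, because that endpoint has been lost. If $\alpha\notin J$, the first cell has a primal certificate. Were $\beta'$ in that cell, Proposition 4.3(i) and Lemma 3.2 would make $p$ vanish just to the left of $\beta'$, which is false. So $J\cap(\beta',b]$ misses the first cell, and again its size is smaller.

The induction hypothesis therefore applies to $J\cap(\beta',b]$. The mirror argument handles $J\cap[a,\alpha')$ when $\alpha'>\alpha$. ∎

**Proof of Theorem 1.5(ii).** Every open subinterval of $[a,b]$ contains one on which the linearization is $C^\infty$. Two applications of Lemma 4.2(ii) give a smaller interval $I$ with a certificate for each direction of time.

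If either certificate is dual, Proposition 4.3(ii) gives a nowhere vanishing multiplier on $I$. If both are primal, Proposition 4.3(i) and Theorem 3.3 give a nonzero multiplier on $I$. By (1.1), it vanishes nowhere on some subinterval.

Thus every open interval contains one that carries a nowhere vanishing multiplier. A maximal disjoint family of the intervals so obtained has dense union. ∎
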